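# Gradient-bridged Posterior: A Sharp Computational Threshold for Strongly Convex Sub-problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient-bridged posterior replaces the exact solution of an optimization sub-problem by the shrinkage kernel $\exp(-\lambda\|\nabla_z h\|^2)$, in order to simplify computation. We determine how large $\lambda$ must be for sampling to be tractable in the worst case. We consider $\mu$-strongly convex losses on $\mathbb R^d$ with condition number at most $\kappa>1$ and $M$-Lipschitz Hessian, and likelihoods that are log-concave in $z$ and vary slowly relative to the kernel. As $d\to\infty$, there is a sharp threshold at $\lambda=\Lambda_c\,dM^2/\mu^4$, where $\Lambda_c=\kappa/\{2+(\kappa-1)^2\}$ for $\kappa\le\sqrt3$ and $\Lambda_c=(1+\sqrt3)/4$ otherwise. Any fixed factor above the threshold, the conditional posterior of $z$ is exponentially close to a strongly log-concave law. The joint posterior can then be sampled in polynomial time, if the remaining parameter is bounded, has fixed dimension and enters in a Lipschitz manner. Any fixed factor below it, sampling even a scalar parameter requires exponentially many evaluations in the worst case, and approximating a posterior probability is NP-hard. The sub-problems in these hard examples have closed-form solutions, so the difficulty comes entirely from the relaxation.

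Keywords: Constraint relaxation; First order optimality; NP-hardness; Poincaré inequality; Query complexity.

## 1 Introduction

A Bayesian model may contain a latent quantity that is determined by optimization, such as a best alignment or a penalized fit. Given data $y$, a parameter $\beta$ with prior $\pi_0$, a likelihood kernel $g$ and a loss $h$, the *bridged posterior* of Zeng et al. (2024) is

$$\Pi_B(\beta\mid y)\propto\pi_0(\beta)\,g(y;\beta,\hat z_\beta),\qquad \hat z_\beta=\arg\min_{z\in\mathbb R^d}h(\beta,z;y).\tag{1}$$

Each evaluation of (1) calls an optimizer. To remove this inner loop, Zeng et al. (2025) proposed the *gradient-bridged posterior*

$$\Pi(\beta,z\mid y)\propto\pi_0(\beta)\,g(y;\beta,z)\exp\{-\lambda\|\nabla_zh(\beta,z;y)\|^2\}.\tag{2}$$

Their proposal builds on constraint relaxation (Duan et al., 2020; Presman and Xu, 2023). They bound $\|z-\hat z_\beta\|$ by the gradient norm, give a Bernstein–von Mises theorem, and report good mixing of a preconditioned Hamiltonian sampler. They give no running-time guarantee.

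A large $\lambda$ confines (2) to a narrow ridge, so it is tempting to ease computation by lowering $\lambda$. This looks harmless when $h$ is strongly convex, since the kernel then has a single stationary point in $z$. However, the Hessian of $\|\nabla h\|^2$ is $2(\nabla^2h)^2+2\nabla^3h[\nabla h]$, and the gradient norm under the kernel is of order $(d/\lambda)^{1/2}$. In high dimension the mass may therefore lie where the second term destroys convexity.

Existing theory gives sufficient conditions for tractability. The potential $\|\nabla h\|^2$ satisfies a Polyak–Łojasiewicz inequality. For such potentials, Chen and Sridharan (2024) and Chewi and Stromme (2024) obtain Poincaré inequalities once the inverse temperature exceeds a multiple of $d$, where the multiple depends on regularity constants of the potential. Belloni and Chernozhukov (2009) and Nickl and Wang (2024) derive polynomial-time sampling from approximate or local log-concavity. For the related gradient mechanism in differential privacy (Reimherr and Awan, 2019), Awan and Rao (2023) construct a rejection sampler. The analogous envelope for the kernel in (2) needs up to $\kappa^d$ proposals.

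On the negative side, Bandeira et al. (2022) exhibit unimodal posteriors on which local Markov chains are exponentially slow from a cold start. Talwar (2019) constructs non-convex functions that are easy to minimize and hard to sample, and He and Zhang (2025) prove exponential query bounds for smooth non-log-concave targets. These constructions do not require the potential to be the squared gradient norm of a convex function, and they do not locate a critical value of $\lambda$.

In this article, we find that value, including its constant, for strongly convex losses with Lipschitz Hessian and log-concave likelihoods dominated by the kernel. Above it, we prove near log-concavity and a Poincaré inequality with constants free of the dimension and the condition number. Below it, we construct losses on which all algorithms fail, even when they are given $\hat z_\beta$ for every $\beta$. The dichotomy is of the kind known for the hard-core model (Weitz, 2006; Sly, 2010). It marks how far a general efficiency guarantee for (2) can extend within this class.

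## 2 Method

### 2.1 Strongly convex sub-problems and the critical shrinkage

We hold $y$ fixed and suppress it in $h$ and $g$. Norms are Euclidean for vectors and operator norms for matrices and tensors. The letter $C$ denotes absolute constants.

**Assumption 1.** For every $\beta$, the loss is twice continuously differentiable in $z\in\mathbb R^d$. For constants $\mu,M>0$ and $\kappa>1$,
$$\mu I\preceq\nabla^2_{zz}h\preceq\kappa\mu I,\qquad \|\nabla^2_{zz}h(\beta,z)-\nabla^2_{zz}h(\beta,z')\|\le M\|z-z'\|.$$

**Assumption 2.** For every $\beta$, $\log g(\beta,\cdot)$ is concave and continuously differentiable. For a constant $\omega\ge0$,
$$\|\nabla_z\log g(\beta,z)\|\le\omega\{\mu(\lambda d)^{1/2}+\lambda\mu^2\|z-\hat z_\beta\|\}.$$

Under Assumption 1, gradient descent solves the sub-problem at a linear rate. Assumption 2 with small $\omega$ says that the kernel controls $z$ given $\beta$, which is the purpose of the kernel. For example, it holds for the profile likelihood $g=e^{-h}$ with $\omega=\kappa/(\lambda\mu)$. Integrating it along a segment gives

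$$|\log g(\beta,z)-\log g(\beta,\hat z_\beta)|\le\omega(d+\lambda\mu^2\|z-\hat z_\beta\|^2).\tag{3}$$

We define the standardized shrinkage and its critical value by

$$\Lambda=\frac{\lambda\mu^4}{M^2d},\qquad \Lambda_c(\kappa)=\frac{\bar\kappa}{2+(\bar\kappa-1)^2},\qquad\bar\kappa=\min(\kappa,\sqrt3).\tag{4}$$

The function $\Lambda_c$ increases from $1/2$ to $(1+\sqrt3)/4\approx0.683$. The loss $(M^2/\mu^3)h(\beta,\mu z/M)$ has $\mu=M=1$, and in these *standard units* $\lambda=\Lambda d$.

### 2.2 Geometry of the relaxed region

Fix $\beta$, use standard units, translate $\hat z_\beta$ to the origin, and write $r(z)=\|\nabla_zh(\beta,z)\|$. The first lemma is a version of the convexity principle of Polyak (2001).

**Lemma 1.** *Under Assumption 1, for $0<t\le1$ the set $\{r\le t\}$ is convex, and $r^2$ is $2(1-t)$-strongly convex on it.*

The main task is to decide when the posterior stays inside $\{r<1\}$. This depends on how fast the volume of $\{r\le t\}$ can grow. Define
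$$\Delta_\kappa(s)=\int_0^s\min(t,\kappa-1)\,\mathrm dt,$$
and let $s_\kappa$ be the inverse of $s\mapsto s+\Delta_\kappa(s)$. Solving $s+\Delta_\kappa(s)=1$ shows that $\Lambda_c(\kappa)=1/\{2s_\kappa(1)\}$. The next lemma bounds the volume growth through the divergence of an outward vector field.

**Lemma 2.** *Under Assumption 1 with $d\ge54$, there is a locally Lipschitz vector field $b$ such that, with $P=b^{\mathrm T}\nabla(r^2)$, almost everywhere*
$$\|b\|\le r,\qquad r^2\le P\le4r^2,\qquad|\operatorname{div}b|\le d(1+r)+8,\qquad \operatorname{div}b\le\frac{\Lambda_c(\kappa)\,d\,P}{\min(r^2,1)}.$$

### 2.3 A family of sub-problems with hidden wells

We now construct losses for which both lemmas are nearly tight at the same place. Let $k\in[1,\sqrt3]$ and let $\eta>0$ be small. Let $a\in(0,1]$ be an absolute constant, fixed in the proof of Lemma 3. Set

$$R=\eta^{-1/a},\qquad\delta=\eta^2R^{-3},\qquad m=\lfloor\eta^2\delta^2d\rfloor,$$
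$$s_*=s_k(1),\qquad s_0=s_*+R\delta,\qquad G=1+R\delta,\qquad\lambda_0=\frac{d-m-1}{2Gs_0}.$$

Split $z=(w,v)\in\mathbb R^{d-m}\times\mathbb R^m$, write $s=\|w\|$, and use the local coordinates
$$\xi=(X,V)=\delta^{-1}(s-s_0,\,v)\in\mathbb R^{1+m}.$$

*The radial profile.* Define $f$ by
$$f(0)=f'(0)=0,\qquad f''(s)=1+\min\{k-1,(s_*-s)_+\}.$$
Then $f'(s)=1+s-s_*$ for $s\ge s_*$, and $f'(s_0)=G$. At $\lambda=\lambda_0$, this profile places the mass near $s=s_0$, where the gradient norm is close to one.

*The flattening term.* Let $\vartheta(x)=140\int_0^xt_+^3(1-t)_+^3\,\mathrm dt$, a $C^3$ function that rises from $0$ to $1$ on $[0,1]$. Define
$$\Phi_0(\xi)=\frac{X^3}6-\frac{X\|V\|^2}2,\qquad\chi(\xi)=1-U(\log\|\xi\|),\qquad U(t)=\vartheta(at)\,\vartheta(\eta e^{at}).$$
For $\eta\le1/e$, the cutoff $\chi$ equals one on $\|\xi\|\le1$ and vanishes on $\|\xi\|\ge R$. The third derivative of $\Phi_0$ has norm one, and $2\partial_X\Phi_0=X^2-\|V\|^2$. This cubic will cancel the curvature of $r^2$ in all $m$ directions of $v$.

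*The wells.* We use an efficiently decodable code (Justesen, 1972; Spielman, 1996). There are absolute constants $c_0\in(0,1/4]$ and $m_0\ge1$ such that, for $m\ge m_0$, messages of $\lfloor c_0m\rfloor$ bits can be encoded in $\{-1,1\}^m$ and recovered from any $c_0m$ or fewer errors, both in polynomial time.

Let $V_1,\dots,V_J$, with $J=2^{\lfloor c_0m\rfloor}$, be the codewords divided by $2\sqrt m$, and let $\rho=\sqrt{c_0}/4$. These vectors have norm $1/2$ and are more than $4\rho$ apart. The $j$th *well* $\mathbb B_j$ is the closed ball of radius $\rho$ around $\xi_j=(0,V_j)$. It supports the function
$$\Psi_j(\xi)=-X\,(1-\|\xi-\xi_j\|^2/\rho^2)_+^4.$$

For $\beta\in[-1,1]$ and $\sigma\in\{-1,0,1\}^J$, our loss is

$$h_\sigma(\beta,z)=f(s)+\frac{\|v\|^2}2+\delta^3\Phi(\xi),\qquad\Phi=\chi\Phi_0+\eta\beta\sum_{j=1}^J\sigma_j\Psi_j.\tag{5}$$

In the next two lemmas, $m\ge m_0$ and $\eta$ is below a sufficiently small absolute constant.

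**Lemma 3.** *The loss $h_\sigma(\beta,\cdot)$ is minimized at zero. Its Hessian has eigenvalues in $[1-\eta,k+\eta]$ and is $(1+C\eta)$-Lipschitz.*

**Lemma 4.** *Consider (2) with $h=h_\sigma$ and $\lambda=\lambda_0$. Suppose that Assumption 2 holds with $\mu=1-\eta$ and $\omega\le\eta^2\delta^2$, and that $\Pi_B(\sigma_j\beta\ge1/2\mid y)\ge e^{-m}$ for some $j$. Then the set*
$$\mathcal A_\sigma=\{(\beta,z):\xi\in\mathbb B_i\text{ and }\sigma_i\beta>0\text{ for some }i\}$$
*has posterior probability at least $1-e^{-m}$.*

**Remark 1.** The wells are not modes of the kernel, whose only stationary point in $z$ is the minimizer. They appear after the direction of $w$ is integrated out. Bandeira et al. (2022) exploit a similar competition between volume and energy. Hiding mass in one of many disjoint regions is a standard device; see Talwar (2019) and He and Zhang (2025). The flattening term is what allows us to do this at an arbitrarily small cost in $\mu$, $\kappa$ and $M$.

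## 3 Posterior Computation Above the Threshold

The Poincaré constant of a distribution is the smallest $C_P$ such that $\operatorname{var}(u)\le C_P\,\mathrm E\|\nabla u\|^2$ for all bounded Lipschitz $u$. It is the relaxation time of the associated Langevin diffusion.

**Theorem 1.** *Let $0<\epsilon\le1/4$ and $d\ge54$. Suppose that Assumptions 1 and 2 hold with $\omega\le\epsilon/12$, and that $\Lambda\ge\Lambda_c(\kappa)+\epsilon$. For every $\beta$, the set*
$$S_\beta=\{z:\|\nabla_zh(\beta,z)\|\le(1-\epsilon/8)\mu^2/M\}$$
*is convex, and $\Pi(z\mid\beta,y)$ is $(\epsilon\lambda\mu^2/4)$-strongly log-concave on it. Moreover,*
$$\Pi(z\notin S_\beta\mid\beta,y)\le7e^{-\epsilon^2d/80},\qquad C_P\{\Pi(z\mid\beta,y)\}\le\frac{65}{\epsilon^2\lambda\mu^2}.$$

For comparison, the kernel of the quadratic loss $\mu\|z\|^2/2$ has $C_P=1/(2\lambda\mu^2)$. To sample the joint posterior we also need regularity in $\beta$.

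**Assumption 3.** The parameter space is $[-1,1]^p$ with $p$ fixed. In standard units, $\|\hat z_\beta\|\le L_1$, and the logarithm of the density (2) is $L_2$-Lipschitz in $\beta$ whenever $\|z\|\le L_1+1$.

**Corollary 1.** *Under the conditions of Theorem 1 and Assumption 3, for every $\epsilon'\in(0,1)$ one can sample (2) within total variation $\epsilon'+14e^{-\epsilon^2d/80}$. The number of arithmetic operations and evaluations of $\pi_0$, $g$ and $\nabla_zh$ is polynomial in $d,\Lambda,\kappa,L_1,L_2$ and $1/\epsilon'$.*

**Example 1.** Consider the latent normal model for binary data in its primal form, with covariance matrix $Q=Q(\beta)$,
$$h=\tfrac12z^{\mathrm T}Q^{-1}z+\sum_{i=1}^d\{\log(1+e^{z_i})-y_iz_i\},\qquad g=e^{-h}.$$
We may take $\mu=1/\|Q\|$, $\kappa\mu=\|Q^{-1}\|+1/4$ and $M=1/(6\sqrt3)$. Theorem 1 applies with $\epsilon=1/4$, for any data, provided that $d\ge54$ and
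$$\lambda\ge\max\{d\|Q\|^4/100,\ 48\|Q\|^2(\|Q^{-1}\|+1/4)\}.$$

## 4 Lower Bounds Below the Threshold

We allow any randomized, adaptive algorithm. It knows $\pi_0$, $g$ and the whole map $\beta\mapsto\hat z_\beta$, so it knows the bridged posterior exactly. A *query* at $(\beta,z)$ returns the value of $h$ and all its derivatives that exist there. Computation between queries is free.

**Theorem 2.** *There is an absolute constant $A$ with the following property. Let $\mu,M,\lambda>0$, $\kappa>1$ and $0<\epsilon\le\min(1/4,\kappa-1)$ satisfy*
$$\Lambda\le\Lambda_c(\kappa)-\epsilon,\qquad D:=\epsilon^Ad\ge1.$$
*Prescribe a smooth map $\beta\mapsto\hat z_\beta$ on $[-1,1]$, a prior, and a likelihood satisfying Assumption 2 with $\omega\le\epsilon^A$. Suppose that $\Pi_B$ gives probability at least $e^{-D}$ to each of $[-1,-1/2]$ and $[1/2,1]$. Then the following hold in the class of losses that satisfy Assumption 1 and have the prescribed minimizers.*

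*(i) Every algorithm making at most $e^D$ queries has, for some loss, total variation error at least $1-e^{-D}$ in sampling $\Pi(\beta,z\mid y)$.*

*(ii) Every such algorithm has, for some loss, total variation error at least $1/2-e^{-D}$ in sampling the scalar marginal $\Pi(\beta\mid y)$.*

*(iii) If $g$ does not depend on $z$, then $C_P\{\Pi(z\mid\beta=1,y)\}\ge e^D/(\lambda\mu^2)$ for some loss.*

Thus $\Lambda_c(\kappa)$ cannot be lowered in Theorem 1 for any $\kappa>1$. The obstruction persists when the algorithm can read a complete description of the loss.

**Theorem 3.** *Fix rational numbers $\kappa>1$ and $0<\Lambda<\Lambda_c(\kappa)$. Let $\lambda=\Lambda d$, let $\pi_0$ be uniform on $[-1,1]$, and let $g=\exp(-\|z\|^2/2)$. The input is a polynomial-time program that evaluates $h$ and its gradient to any requested precision. It is promised that Assumption 1 holds with $\mu=M=1$, that $\hat z_\beta=(\beta,0,\dots,0)$, and that Assumption 3 holds with $L_1=1$ and $L_2=O(d)$. Then it is NP-hard to distinguish*
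$$\Pi(\beta>0\mid y)=1/2\qquad\text{from}\qquad\Pi(\beta>0\mid y)\ge0.99.$$
*Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples $\Pi(\beta\mid y)$ within total variation $0.2$ on all such inputs.*

In every instance of Theorem 3, the bridged posterior is the standard normal distribution truncated to $[-1,1]$. If instead $\Lambda>\Lambda_c(\kappa)$, Corollary 1 applies for large $d$ to every input satisfying the same promises.

**Remark 2.** Zeng et al. (2025, Theorem 1 and Remark 5) identify slow variation of the Hessian as the favorable case, both for controlling the relaxation and for using a constant mass matrix. Our lower bounds include $\kappa=1.01$. There the Hessian in $z$ changes by at most one percent over all of $\mathbb R^d$, and their Hessian-based neighborhood can be taken to be the whole space. Part (i) of Theorem 2 covers every choice of mass matrix, including position-dependent ones, with tuning counted among the queries.

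**Remark 3.** For fixed $\kappa$ and $g$ free of $z$, the transition has polynomially small width. The error in Corollary 1 can be made to vanish when $\Lambda-\Lambda_c\gg d^{-1/2}$. Theorem 2 requires more than $\exp(\sqrt d)$ queries when $\Lambda_c-\Lambda\ge d^{-1/(2A)}$ and $d$ is large.

## 5 Discussion

For the models considered here, lowering $\lambda$ past $\Lambda_c(\kappa)dM^2/\mu^4$ changes the worst-case cost of the gradient-bridged posterior from polynomial to exponential. For a given model, Theorem 1 provides a checkable sufficient value of $\lambda$. The lower bounds do not say that a given model fails below that value. Our hard losses are constructed for the purpose, and the exponent $A$ is large and not optimized, so these bounds are asymptotic in character.

The difficulty can be traced to a Jacobian. Under the kernel, the gradient $q=\nabla_zh$ has density proportional to $e^{-\lambda\|q\|^2}/\det\nabla^2_{zz}h$. If the kernel is multiplied by this determinant, a draw from it is obtained by sampling a normal $q$ and minimizing $h-q^{\mathrm T}z$. This is the randomize-then-optimize idea of Bardsley et al. (2014); see also Cottom and Olsson (2026) on determinant corrections for residual penalties. It works for every $\lambda$, but it brings back the inner optimization.

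We have not determined the exact width of the transition or the complexity at $\Lambda=\Lambda_c$. Log-barrier losses and the Procrustes dual fall outside Assumption 1. It would also be useful to know whether the gap shrinkage of Duan et al. (2026) has a comparable threshold.

## Appendix A. Proofs

Besides the codes of Section 2.3, we use three published facts.

**(F1)** A $c$-strongly log-concave distribution on a convex body has Poincaré constant at most $1/c$ (Brascamp and Lieb, 1976).

**(F2)** Suppose that a convex body is given by a membership oracle, with known inscribed and circumscribed balls. A log-concave function on it, given by an evaluation oracle, can be sampled within total variation $\epsilon'$. It can also be integrated to relative error $\epsilon'$ with probability $1-\epsilon'$. The time is polynomial in the dimension, the ratio of the radii, the log-Lipschitz constant times the diameter, and $1/\epsilon'$ (Applegate and Kannan, 1991; Lovász and Vempala, 2006).

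**(F3)** The norm of a symmetric trilinear form $\mathcal T$ on a Euclidean space equals $\max_{\|u\|=1}|\mathcal T[u,u,u]|$ (Banach, 1938).

**Proof of Lemma 1.** Take $z_1,z_2\in\{r\le t\}$ at distance $l$. Let $q_1,q_2$ be their gradients, let $\bar q=(q_1+q_2)/2$, and let $q$ be the gradient at their midpoint. Taylor's theorem gives $\|q-\bar q\|\le l^2/8$. Strong convexity gives $\|q_1-q_2\|\ge l$, so
$$\|\bar q\|^2\le\frac{\|q_1\|^2+\|q_2\|^2}2-\frac{l^2}4\le t^2-\frac{l^2}4.$$
Hence $\|q\|\le t-l^2/(8t)+l^2/8\le t$. The set is closed and midpoint convex, so it is convex. Furthermore,
$$\|q\|^2\le\|\bar q\|^2+2\|q\|\,\|q-\bar q\|\le\frac{\|q_1\|^2+\|q_2\|^2}2-\frac{(1-t)l^2}4.$$
This is the midpoint form of $2(1-t)$-strong convexity. ∎

**Proof of Lemma 2.** Write $q=\nabla h(z)$, $H=\nabla^2h(z)$ and $s=\|z\|$, so that $s\le r$. Since $q=\int_0^1\nabla^2h(tz)z\,\mathrm dt$ and $\|\nabla^2h(tz)-H\|\le\min\{(1-t)s,\kappa-1\}$, we have

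$$\|q-Hz\|\le\Delta_\kappa(s)\le s^2/2.\tag{6}$$

We interpolate between the fields $z$ and $H^{-1}q$, both of which have norm at most $r$.

For the first field, the divergence is $d$, and $P_1:=z^{\mathrm T}\nabla(r^2)=2q^{\mathrm T}Hz$. By (6) and $\|Hz\|\ge s$,

$$|P_1-2r^2|\le2r\Delta_\kappa(s),\qquad P_1=r^2+\|Hz\|^2-\|q-Hz\|^2\ge r^2+s^2-\Delta_\kappa(s)^2.\tag{7}$$

For $r\le2$, these give $r^2\le P_1\le4r^2$.

Suppose that $r\le\sqrt2$, and put $\bar s=s_\kappa(r)$, so that $\Delta_\kappa(\bar s)=r-\bar s$. If $s\le\bar s$, the first part of (7) gives $P_1\ge2r\bar s$. Now let $s>\bar s$. The function $s^2-\Delta_\kappa(s)^2$ is nondecreasing on $[0,\sqrt2]$, because $\Delta_\kappa\Delta_\kappa'\le s^3/2\le s$ there. The second part of (7) therefore gives
$$P_1\ge r^2+\bar s^2-(r-\bar s)^2=2r\bar s.$$
The function $s_\kappa$ is increasing and concave with $s_\kappa(0)=0$, so $\bar s\ge\min(r,1)s_\kappa(1)$. Thus

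$$P_1\ge\min(r^2,1)/\Lambda_c.\tag{8}$$

This also holds for $\sqrt2\le r\le2$, where $P_1\ge2\ge1/\Lambda_c$.

For the second field, $P_2:=(H^{-1}q)^{\mathrm T}\nabla(r^2)=2r^2$. The tensor $\nabla^3h$ exists almost everywhere, is symmetric, and has norm at most one. Consequently
$$\operatorname{div}(H^{-1}q)=d-\operatorname{tr}\{H^{-1}\nabla^3h[H^{-1}q]\}\in[d(1-r),\,d(1+r)].$$

Let $\gamma(r)$ equal zero for $r\le7/4$, equal one for $r\ge2$, and be linear in between. Set $b=(1-\gamma)z+\gamma H^{-1}q$. Then $\|b\|\le r$ and $P=(1-\gamma)P_1+\gamma P_2\in[r^2,4r^2]$. Since $\nabla r=Hq/r$, differentiating $\gamma$ adds the term $\gamma'q^{\mathrm T}(q-Hz)/r$ to the divergence. By (6) this term is at most $8$ in absolute value, which proves the bound on $|\operatorname{div}b|$.

For $r<7/4$, the last assertion of the lemma is (8). For $r>7/4$, we have $d(1+r)\le0.45\,dP_2$, and $d\le dP_1/3$ wherever $\gamma<1$. Using $P\ge3$ and $d\ge54$,
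$$\operatorname{div}b\le0.45\,dP+8\le dP/2\le\Lambda_c\,dP.\qquad∎$$

**Proof of Theorem 1.** Use standard units with $\hat z_\beta=0$, so that $\lambda=\Lambda d\ge d/2$. Put $r_0=1-\epsilon/4$ and $r_1=1-\epsilon/8$. The claims about convexity and strong log-concavity follow from Lemma 1 and the concavity of $\log g$.

For the remaining claims we follow the Lyapunov method of Bakry et al. (2008), using the field of Lemma 2. Let
$$W=\lambda P-\operatorname{div}b-b^{\mathrm T}\nabla\log g.$$
Integration by parts under $\Pi(z\mid\beta,y)$ gives

$$\mathrm E(\varphi W)=\mathrm E(b^{\mathrm T}\nabla\varphi).\tag{9}$$

This is valid for the locally Lipschitz functions $\varphi$ used below. Indeed, by (3) the density is at most a constant times $e^{-(1-\omega)\lambda r^2}$, every integrand is at most a polynomial in $r$ times $e^{\lambda r^2/32}$, and $r\ge\|z\|$.

Since $\Lambda_c<0.69$, we have $\Lambda_c/r_0^2\le\Lambda_c+\epsilon/2\le(1-\epsilon/2)\Lambda$. On $\{r>r_0\}$, Lemma 2 and Assumption 2 therefore give
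$$\operatorname{div}b\le(1-\epsilon/2)\lambda P,\qquad|b^{\mathrm T}\nabla\log g|\le\omega\lambda(\sqrt2\,r+r^2)\le3\omega\lambda P\le\epsilon\lambda P/4.$$
On $\{r\le r_0\}$, we have $b=z$, so $\operatorname{div}b=d\le2\lambda$, and $|b^{\mathrm T}\nabla\log g|\le\lambda$. Hence

$$W\ge\frac{\epsilon\lambda}4P-3\lambda\,1(r\le r_0).\tag{10}$$

*The tail bound.* Take $\varphi=(e^{\theta(r^2-r_0^2)}-1)_+$ with $\theta=\epsilon\lambda/8$. Equations (9) and (10) give $2\theta\,\mathrm E(\varphi P)\le\theta\,\mathrm E\{(\varphi+1)P\,1(r>r_0)\}$, that is,
$$\mathrm E\{(\varphi-1)P\,1(r>r_0)\}\le0.$$
Let $K=e^{\epsilon^2\lambda/40}$. On $\{r_0<r\le r_1\}$ the integrand is at least $-4$. On $\{r>r_1\}$ we have $P\ge0.9$, and $\varphi-1\ge K-2$ because $r_1^2-r_0^2\ge\epsilon/5$. If $K\ge2$, it follows that $0.9(K-2)\Pr(r>r_1)\le4$. In all cases, $\Pr(r>r_1)\le7/K\le7e^{-\epsilon^2d/80}$.

*The Poincaré inequality.* Let $u$ be bounded and Lipschitz, centered to have conditional mean zero on $\{r\le r_0\}$. Write $\mathcal I=\mathrm E\|\nabla u\|^2$. Lemma 1 and (F1) give
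$$\mathrm E\{u^21(r\le r_0)\}\le2\mathcal I/(\epsilon\lambda).$$
Apply (9) with $\varphi=u^2$, and use (10), $P\ge r^2$ and $\|b\|\le r$:
$$\frac{\epsilon\lambda}4\mathrm E(u^2r^2)-\frac{6\mathcal I}\epsilon\le2\,\mathrm E(|u|\,r\,\|\nabla u\|)\le\frac{\epsilon\lambda}8\mathrm E(u^2r^2)+\frac{8\mathcal I}{\epsilon\lambda}.$$
Since $\lambda\ge27$, we obtain $\mathrm E(u^2r^2)\le56\,\mathcal I/(\epsilon^2\lambda)$. Therefore
$$\operatorname{var}(u)\le\mathrm E\{u^21(r\le r_0)\}+r_0^{-2}\,\mathrm E(u^2r^2)\le\frac{65\,\mathcal I}{\epsilon^2\lambda}.$$
Returning to the original units completes the proof. ∎

**Proof of Corollary 1.** Work in standard units. Each $S_\beta$ lies in the ball $\|z\|\le L_1+1$. Restricting (2) to this ball costs at most $7e^{-\epsilon^2d/80}$ in total variation.

Partition $[-1,1]^p$ into equal cubes whose diameter is a small multiple of $\epsilon'/(1+L_2)$. There are polynomially many cubes. In the restricted density, replace $\beta$ by the center $\beta_i$ of its cube. By Assumption 3 this costs at most $\epsilon'/2$. Restricting $z$ further to $S_{\beta_i}$ costs at most another $7e^{-\epsilon^2d/80}$.

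The result is a finite mixture. In its $i$th component, $\beta$ is uniform on a cube and $z$ is independent and log-concave on $S_{\beta_i}$, with log-Lipschitz constant at most $3\lambda\kappa$. This set lies between the balls of radii $0.9/\kappa$ and $1$ around $\hat z_{\beta_i}$. Gradient descent locates their center to accuracy $1/(4\kappa)$ in polynomial time. By (F2), we can estimate all the mixture weights, select a component and sample from it, with total error at most $\epsilon'/2$. ∎

**Proof of Lemma 3.** We first fix $a$. For $x>0$ and $i\le3$, we have $|x^i\vartheta^{(i)}(x)|\le C\vartheta(x)$ and $\vartheta(x)\le Cx$. Derivatives of the first factor of $U$ vanish unless $0\le at\le1$, and there the second factor is at most $C\eta$. The product and chain rules thus give, for $i=1,2,3$,
$$|U^{(i)}|\le Ca(U+\eta),\qquad\|\nabla^i\chi\|\le Ca(1-\chi+\eta)\|\xi\|^{-i},$$
with $C$ independent of $a$. Also $\|\nabla^i\Phi_0\|\le C\|\xi\|^{3-i}$, $|2\Phi_0|\le|X|\,\|\xi\|^2$ and $\partial_X\chi=-U'X/\|\xi\|^2$. We can therefore fix a small rational $a$ such that

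$$\|\nabla^3(\chi\Phi_0)-\chi\nabla^3\Phi_0\|\le\frac{1-\chi+\eta}3,\qquad|2\Phi_0\,\partial_X\chi|\le\frac{X^2}2.\tag{11}$$

The functions $\Psi_j$ have disjoint supports, and their first three derivatives are bounded by $C$. Hence $\|\nabla^i\Phi\|\le CR^{3-i}$ for $i\le3$. The support of $\Phi$ corresponds to $s\ge s_*\ge\sqrt3-1$, so the gradient of $h_\sigma$ vanishes at zero.

Consider a unit direction in $\mathbb R^d$. Let its $w$-part have radial component $\alpha$ and tangential length $t$, and let its $v$-part be $\nu$, so that $\alpha^2+t^2+\|\nu\|^2=1$. Along this direction, $s'=\alpha$, $s''=t^2/s$ and $s'''=-3\alpha t^2/s^2$. With $e=(\alpha,\nu)$, the second and third directional derivatives of a function $F(s,v)$ are

$$\nabla^2F[e,e]+\frac{t^2}s\partial_sF,\qquad\nabla^3F[e,e,e]+\frac{3t^2}s\,e^{\mathrm T}\nabla\partial_sF-\frac{3\alpha t^2}{s^2}\partial_sF.\tag{12}$$

The Hessian of $f(s)+\|v\|^2/2$ has eigenvalues $f''$, $f'/s$ and $1$, all in $[1,k]$. By (12), the Hessian of $\delta^3\Phi$ has norm at most $C\delta R\le\eta$. This proves the eigenvalue bounds, and shows that zero is the minimizer.

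The third directional derivative of $f(s)$ is $f'''\alpha^3+3\tau\alpha t^2$, where
$$\tau=\frac{sf''-f'}{s^2}=\frac1{s^2}\int_0^sxf'''(x)\,\mathrm dx\in[-1/2,0].$$
For $s<s_*$ there is no other contribution, and the absolute value is at most $|\alpha|^3+\tfrac32|\alpha|(1-\alpha^2)\le1$.

For $s>s_*$, we have $f'''=0$. By (11) and (12), the third directional derivative of $h_\sigma$ differs by at most $(1-\chi)/3+C\eta$ from
$$\chi\{\alpha^3-3\alpha(\|\nu\|^2-\tau t^2)\}+(1-\chi)\,3\tau\alpha t^2.$$
Since $0\le\|\nu\|^2-\tau t^2\le1-\alpha^2$, the expression in braces lies between $\alpha^3$ and $4\alpha^3-3\alpha$, hence in $[-1,1]$. Also $|3\tau\alpha t^2|\le\tfrac32|\alpha|(1-\alpha^2)\le1/\sqrt3$. The derivative is therefore bounded in absolute value by
$$\chi+(1-\chi)(1/\sqrt3+1/3)+C\eta\le1+C\eta.$$

The Hessian is continuous, and it is continuously differentiable except at finitely many values of $s$. A segment on which $w$ is not constant meets those values finitely often. By (F3), integration gives the Lipschitz bound along such segments, and continuity extends it to all segments. ∎

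**Proof of Lemma 4.** Put $T=\lambda_0\delta^2$. For small $\eta$ we have $d\le3\lambda_0$, so $m\le3\eta^2T$. Polar coordinates for $w$ contribute the factor $s^{d-m-1}=\exp(2\lambda_0Gs_0\log s)$. In the coordinates $(\beta,\xi,w/s)$, the posterior is therefore proportional to

$$\Pi_B(\mathrm d\beta\mid y)\,\frac{g(\beta,z)}{g(\beta,0)}\,e^{-T\mathcal E(\beta,\xi)}\,\mathrm d\xi,\qquad\mathcal E=\delta^{-2}\{r^2-G^2-2Gs_0\log(s/s_0)\},\tag{13}$$

times the uniform distribution of $w/s$.

We first bound the radial part $F_0(s)=f'(s)^2-G^2-2Gs_0\log(s/s_0)$. It satisfies $F_0(s_0)=F_0'(s_0)=0$, and almost everywhere
$$F_0''=2(f'')^2+2f'f'''+2Gs_0/s^2.$$
For $s<s_*$, the first two terms have a nonnegative sum, since $f'\le1\le f''$ and $f'''\ge-1$. The last term is then at least $2$, since $s_*\le1$. For $s>s_*$, we have $2\le F_0''\le8$. Thus $\delta^{-2}F_0\ge X^2$ everywhere, and $\delta^{-2}F_0\le4X^2$ for $|X|\le R$.

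Expanding $r^2=(f'+\delta^2\partial_X\Phi)^2+\|\delta V+\delta^2\nabla_V\Phi\|^2$ gives

$$\mathcal E=\delta^{-2}F_0+\chi X^2+(1-\chi)\|V\|^2+2\Phi_0\,\partial_X\chi+2\eta\beta\sum_i\sigma_i\,\partial_X\Psi_i+\mathcal R,\tag{14}$$

where
$$\mathcal R=2(f'-1)\partial_X\Phi+2\delta V^{\mathrm T}\nabla_V\Phi+\delta^2\|\nabla\Phi\|^2.$$
The remainder vanishes for $\|\xi\|>R$. Elsewhere $|f'-1|\le2R\delta$, so $|\mathcal R|\le C\delta R^3=C\eta^2$.

With $x=\|\xi-\xi_i\|^2/\rho^2$, we have
$$\partial_X\Psi_i=-(1-x)_+^4+8\rho^{-2}X^2(1-x)_+^3\le8\rho^{-2}X^2.$$
Outside $\mathcal A_\sigma$, the well term in (14) is therefore at least $-16\eta\rho^{-2}X^2\ge-X^2/2$. Together with (11), this gives
$$\mathcal E\ge-C\eta^2\ \text{ outside }\mathcal A_\sigma,\qquad\mathcal E\ge\|\xi\|^2\ \text{ for }\|\xi\|>R.$$
On the other hand, suppose that $\|\xi-\xi_j\|\le\eta$ and $\sigma_j\beta\ge1/2$. Then $\chi=1$ near $\xi$ and $\partial_X\Psi_j\le-1+C\eta^2$, so $\mathcal E\le-\eta+C\eta^2$.

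Next we bound the likelihood. Since $\|z\|^2\le3+2\delta^2\|\xi\|^2$, equation (3) gives
$$\left|\log\frac{g(\beta,z)}{g(\beta,0)}\right|\le\eta^2T(6+2\delta^2\|\xi\|^2).$$
This is at most $8\eta^2T$ for $\|\xi\|\le R$, and at most $T\|\xi\|^2/2$ for $\|\xi\|>R$.

Measure volumes in $\mathbb R^{m+1}$ relative to the unit ball. The mass (13) outside $\mathcal A_\sigma$ is at most
$$R^{m+1}e^{C\eta^2T}+(m+1)\int_1^\infty t^me^{-Tt^2/2}\,\mathrm dt\le2R^{m+1}e^{C\eta^2T}.$$
Here we used $t^me^{-Tt^2/2}\le e^{-(T/2-m)t}$ and $T\ge4m+2$. The mass inside $\mathcal A_\sigma$ is at least $e^{-m}\eta^{m+1}e^{(\eta-C\eta^2)T}$.

Since $1\le m\le3\eta^2T$ and $\log R=a^{-1}\log(1/\eta)$, the logarithm of the ratio of these masses is at most
$$-\eta T+C\eta^2\log(1/\eta)\,T\le-\eta T/2\le-m.\qquad∎$$

**Proof of Theorem 2.** Take $\eta=c_1\epsilon$ for a small absolute constant $c_1$, and $k=\bar\kappa-3\eta\ge1$. Put $\mu_0=1-\eta$ and $M_0=1+C\eta$ as in Lemma 3. Since $(k+\eta)/\mu_0\le\bar\kappa$, each $h_\sigma$ satisfies Assumption 1 with constants $(\mu_0,\kappa,M_0)$. Using $1/(2s_*)=\Lambda_c(k)$ and the Lipschitz continuity of $\Lambda_c$, we obtain
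$$\Lambda_0:=\frac{\lambda_0\mu_0^4}{M_0^2d}\ge\Lambda_c(\kappa)-C\eta\ge\Lambda_c(\kappa)-\epsilon\ge\Lambda.$$

The quantity $\eta^2\delta^2$ is a fixed power of $c_1\epsilon$, and $\epsilon\le1/4$. We can thus choose $A$ so large that $\epsilon^A\le\eta^2\delta^2$ and that $D\ge1$ implies
$$m\ge m_0,\qquad m\ge3D,\qquad J\ge e^{4D}.$$

With $\ell=(\mu_0/\mu)(\lambda_0/\lambda)^{1/2}$, define

$$\tilde h_\sigma(\beta,z)=\frac{\mu\ell^2}{\mu_0}\,h_\sigma\Bigl(\beta,\frac{z-\hat z_\beta}\ell\Bigr).\tag{15}$$

This loss has the prescribed minimizers. Its Hessian lies between $\mu I$ and $\kappa\mu I$, with Lipschitz constant at most $M(\Lambda/\Lambda_0)^{1/2}\le M$. In the variable $(z-\hat z_\beta)/\ell$, its kernel is that of $h_\sigma$ at $\lambda_0$, and Assumption 2 holds with $(\omega,\mu_0,\lambda_0)$. Lemma 4 therefore applies for every $\sigma\ne0$. From now on, the wells and $\mathcal A_\sigma$ refer to this variable.

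*Parts (i) and (ii).* Run the algorithm on $\tilde h_0$, the loss with $\sigma=0$. Its queries and its output meet at most $e^D+1$ wells. Independently choose an index $j$ uniformly, give $\sigma_j$ a uniform sign, and set the other entries of $\sigma$ to zero. Run the algorithm on $\tilde h_\sigma$ with the same internal randomness.

With probability at least $1-(e^D+1)/J\ge1-2e^{-3D}$, the first run never meets the $j$th well. On this event the two losses agree near every query, so the two runs coincide. The output of the first run is independent of the sign. Hence the output of the second run satisfies
$$\Pr(\mathcal A_\sigma)\le2e^{-3D},\qquad\Pr(\sigma_j\beta>0)\le\tfrac12+2e^{-3D}.$$
Each bound is an average over $\sigma$, so each holds for some fixed $\sigma$. By Lemma 4, both events have posterior probability at least $1-e^{-3D}$. The claims follow from $3e^{-3D}\le e^{-D}$.

*Part (iii).* Take $\sigma_1=\sigma_2=1$ and all other entries zero. Apply Lemma 4 with a prior concentrated at $\beta=1$. The two wells then carry conditional probability at least $1-e^{-m}$.

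Let $\nu=(V_1-V_2)/\|V_1-V_2\|$, and let $u$ be $\nu^{\mathrm T}V/\rho$ truncated to $[-1,1]$. This function equals $1$ on $\mathbb B_1$ and $-1$ on $\mathbb B_2$. Reflection in $\nu^\perp$ exchanges the wells and preserves the conditional posterior, so $\mathrm Eu=0$. Therefore
$$\operatorname{var}(u)\ge\tfrac12,\qquad\mathrm E\|\nabla_zu\|^2\le(\ell\delta\rho)^{-2}e^{-m}.$$
Since $T\ge m/(3\eta^2)$, we conclude that $\lambda\mu^2C_P\ge\mu_0^2T\rho^2e^m/2\ge e^D$. ∎

**Proof of Theorem 3.** Fix a positive rational $\epsilon\le\min\{1/4,\kappa-1,\Lambda_c(\kappa)-\Lambda\}$, and use (15) with rational $c_0$ and $c_1$. Given a Boolean formula in $n$ variables, take $d=O(n)$ large enough that $\lfloor c_0m\rfloor\ge n$. Read the first $n$ bits of each message as an assignment. Set $\sigma_j=1$ if the $j$th message satisfies the formula, and $\sigma_j=0$ otherwise.

We check that the loss can be evaluated efficiently. Given $(\beta,z)$, approximate $V$ to within $\rho$ and take its coordinate signs. If $\xi\in\mathbb B_j$, these signs differ from the $j$th codeword in at most $4m(2\rho)^2=c_0m$ places. Decoding therefore identifies the only term of the sum in (5) that can be nonzero. One evaluation of the formula gives its coefficient. The remaining ingredients are explicit piecewise elementary functions with computable constants. Thus the loss and its gradient can be evaluated to any precision in polynomial time.

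Assumption 1 was verified for (15). For $\|z\|\le2$, both $\nabla_z\tilde h_\sigma$ and its derivative in $\beta$ are bounded independently of $d$, so Assumption 3 holds with $L_2=O(d)$. Assumption 2 holds with $\omega=1/(\Lambda d)$, because $\|\nabla_z\log g\|\le1+\|z-\hat z_\beta\|$ and $\Lambda<1$. The bridged posterior is a fixed truncated normal distribution. Hence Lemma 4 applies to every nonzero $\sigma$ once $d$ exceeds a constant.

If the formula is satisfiable, Lemma 4 gives $\Pi(\beta>0\mid y)\ge1-e^{-m}\ge0.99$ for such large $d$. Otherwise $\sigma=0$. Since $h_0$ is even in $z$ and free of $\beta$, the posterior is then invariant under $(\beta,z)\mapsto(-\beta,-z)$, and $\Pi(\beta>0\mid y)=1/2$. This proves NP-hardness.

A sampler with total variation error $0.2$ would return $\beta>0$ with probability at least $0.79$ in the first case and at most $0.7$ in the second. Repeating it would decide satisfiability with bounded error, which implies $\mathrm{NP}=\mathrm{RP}$. ∎
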